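# Mediation with External Total Effect Information and Many Mediators: A Sharp Efficiency Bound and an Estimator That Attains It

Claude

*Autonomous unpublished manuscript*

**Summary.** Omics studies often measure many mediators on few participants, while a larger study reports the total effect of the exposure. For a fixed number of mediators, Boss et al. (2023) showed that constraining the total effect to its external estimate improves estimation of the natural direct and indirect effects. We determine what can be gained when the number of mediators is any fraction $\kappa<1$ of the sample size. The constraint then harms indirect effect estimation exactly when the partial $R^2$ of the mediators is below $\kappa/(1+\kappa)$, even if the external estimate has negligible error. We give a closed-form unbiased replacement. Its variance is within a factor $1+O(1/n)$ of an explicit benchmark, uniformly in the parameters and the number of mediators. We prove that this benchmark is the exact local asymptotic minimax risk among all estimators when the mediator covariance is unrestricted. We also find the exact minimax risk, and attain it, when the external estimate has bounded bias.

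**Key words:** Data integration; Mediation analysis; Minimax estimation; Proportional asymptotics; Transportability.

## 1. Introduction

A mediation analysis splits the total effect (TE) of an exposure into a natural direct effect (NDE) and a natural indirect effect (NIE). Mediators are expensive to measure, so the TE is often known far more precisely than its two parts. Boss et al. (2023) exploit this by maximizing the internal likelihood with the TE fixed at an external estimate. Their main result, Theorem 2, gives the limiting variances of these *hard constraint* estimators. The variances never exceed those of the unconstrained estimators, and the gain is governed by the partial $R^2$ of the mediators.

That theorem keeps the number of mediators fixed and requires the external error to be negligible. The first restriction matters in the studies that motivate the method. In the simulations of Boss et al., 50 mediators are measured on 200 participants, and in one setting the constraint gives no gain for the NIE. We ask how much the external TE can contribute in such designs, and which estimator extracts all of it.

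Earlier work answers this question in fixed dimension. Chatterjee et al. (2016) studied constrained likelihood, and Zhang et al. (2020) showed that ignoring external sampling error can cost efficiency. Hu et al. (2022) derived the general efficiency bound for fusing individual data with summary statistics. Derkach et al. (2024) combined incomplete data sets for mediation analysis. For a biased external estimate, Armstrong et al. (2023), building on Bickel (1984), gave the minimax risk in a bivariate normal model. When the dimension is proportional to the sample size, Cattaneo et al. (2018) established normality of least squares coefficients. In the same regime, Lahiry et al. (2026) established normality of a ridge-based NIE estimator, assuming a known mediator covariance and using no external information. None of these results gives an efficiency bound for external information when the dimension grows.

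We make three contributions. First, we construct an *adjusted* estimator and obtain a finite-sample variance formula and a uniform normal approximation for it. Second, we find the limit law of the hard constraint estimator with many mediators, and the sharp threshold at which it starts to do harm. Third, and this is the main result, we prove that no estimator, biased or unbiased, improves on the adjusted estimator in the local minimax sense. The proof covers biased external information as well. When the number of mediators is negligible, our bound reduces to the formulas of Hu et al. (2022) and Armstrong et al. (2023). Otherwise it is strictly larger, and a new argument is needed.

Section 2 defines the model and the estimators. Section 3 states the efficiency results, Section 4 illustrates them, and Section 5 discusses their limits. Proofs are in the appendices.

## 2. Methods

### 2.1 Model and Notation

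For $i=1,\dots,n$ we observe an outcome $Y_i$, a vector $M_i$ of $p\ge1$ mediators, an exposure $A_i$, and a vector $C_i$ of $p_c$ covariates. We condition on the design $(A,C)$, which has full column rank. The model is that of Boss et al. (2023):
$$
Y_i=M_i^\top\beta+A_i\beta_a+C_i^\top\beta_c+e_i,\qquad M_i=A_i\alpha+\alpha_cC_i+\varepsilon_i. \tag{1}
$$
The errors $e_i\sim N(0,\sigma_e^2)$ and $\varepsilon_i\sim N(0,\Sigma)$ are all independent. Every parameter is unknown, and $\Sigma$ is any positive definite matrix. Put
$$
\theta=\beta_a+\alpha^\top\beta,\qquad \sigma_t^2=\sigma_e^2+\beta^\top\Sigma\beta,\qquad R^2=1-\sigma_e^2/\sigma_t^2,\qquad \lambda=\alpha^\top\Sigma^{-1}\alpha .
$$
The residual degrees of freedom are $\nu=n-p_c-1$ for the regression of $Y$ on $(A,C)$, and $m=\nu-p$ once $M$ is added. We assume $m\ge2$. The corresponding residual sums of squares are $\mathrm{RSS}_t$ and $\mathrm{RSS}_e$.

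Let $S$ be the residual sum of squares of $A$ on $C$. The internal least squares estimator $\hat\theta$ of the TE has variance $u=\sigma_t^2/S$. The external study supplies an independent estimate $\hat\theta^E\sim N(\theta-\delta,v)$, with $v>0$ known. It is *congenial* if $\delta=0$. Write
$$
D=\hat\theta-\hat\theta^E,\qquad s^2=u+v,\qquad w=u/s^2 .
$$

### 2.2 Target Effects

Under the usual no-confounding conditions (Boss et al., 2023, Section 2.2), a unit change in exposure has $\mathrm{NDE}=\beta_a$ and $\mathrm{NIE}=\alpha^\top\beta$. We let $\psi$ denote either effect, and set
$$
c=R^2\ \text{ for the NIE},\qquad c=1-R^2\ \text{ for the NDE}.
$$

### 2.3 Unconstrained and Hard Constraint Estimators

The unconstrained estimators $\hat\psi^U$ are $\hat\beta_a$ and $\hat\alpha^\top\hat\beta$, computed by least squares. The hard constraint estimators $\hat\psi^H$ maximize the likelihood subject to $\theta=\hat\theta^E$. Boss et al. compute them iteratively, but they have a closed form (Appendix A). With $\hat R^2=1-\mathrm{RSS}_e/\mathrm{RSS}_t$ and $F=SD^2/\mathrm{RSS}_t$,
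$$
\widehat{\mathrm{NIE}}^H=\frac{1+F}{1+\hat R^2F}\big(\widehat{\mathrm{NIE}}^U-\hat R^2D\big),\qquad \widehat{\mathrm{NDE}}^H=\hat\theta^E-\widehat{\mathrm{NIE}}^H. \tag{2}
$$
So the constraint assigns a share of about $\hat R^2$ of the discrepancy $D$ to the NIE. With many mediators, $\hat R^2$ overestimates $R^2$.

### 2.4 Adjusted Estimator for Congenial External Information

Let $\hat\sigma_t^2=\mathrm{RSS}_t/\nu$ and $\hat\sigma_e^2=\mathrm{RSS}_e/m$. Let $\tilde R^2=\max(0,1-\hat\sigma_e^2/\hat\sigma_t^2)$ be the classical adjusted partial $R^2$. Define $\hat u,\hat s,\hat w$ by substituting $\hat\sigma_t^2$ for $\sigma_t^2$, and $\tilde c$ by substituting $\tilde R^2$ for $R^2$. The adjusted estimator is
$$
\hat\psi^A=\hat\psi^U-\tilde c\,\hat w\,D .
$$

### 2.5 Adjusted Estimator under Bounded Bias

Suppose we know only that $|\delta|\le ds$, for a given $d\ge0$. Let $r(d)$ be the minimax squared error risk for estimating $\xi\in[-d,d]$ from one $N(\xi,1)$ observation. There is a prior $\Pi_d$ on $[-d,d]$ with Bayes risk $r(d)$ whose posterior mean $g_d$ is minimax (Ghosh, 1964; Casella and Strawderman, 1981). Here $r(0)=0$, $r(d)<1$, and $r(d)\to1$ as $d\to\infty$. Following the construction of Armstrong et al. (2023), define
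$$
\hat\psi^{A,d}=\hat\psi^U-\tilde c\,\hat w\,\{D-\hat s\,g_d(D/\hat s)\}.
$$
For $d=0$ this is $\hat\psi^A$.

## 3. Efficiency Results

The results are stated in terms of
$$
B_0=u(1-R^2)\Big\{R^2+\frac{S\lambda+p}{m-1}\Big\},\qquad B=B_0+c^2u(1-w).
$$

### 3.1 Variance and Distribution of the Adjusted Estimator

Let $W$ be the residual cross-product matrix of $M$ on $(A,C)$, and put
$$
\hat B=\hat\sigma_e^2\,\hat\alpha^\top W^{-1}\hat\alpha+\hat u\tilde R^2(1-\tilde R^2)+\tilde c^2\hat u(1-\hat w).
$$

**Theorem 1.** *Let $\delta=0$.*

*(a) Both $\hat\psi^U$ and $\hat\psi^A$ are unbiased, and $\operatorname{Var}(\hat\psi^U)=B_0+c^2u$. If $\nu\ge50$, then for every $p\le\nu-2$, every $v$ and every parameter value,*
$$
\big|\operatorname{Var}(\hat\psi^A)/B-1\big|\le 50/\nu .
$$

*(b) Along any sequence of designs and parameters with $m\to\infty$ and $p+S\lambda+\nu R^2\to\infty$, we have $\hat B/B\to_p1$ and $(\hat\psi^A-\psi)/\hat B^{1/2}\to_dN(0,1)$.*

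*Proof.* See Appendix B.

The exact variance of $\hat\psi^U$ is a standard Wishart calculation. The new content of (a) is that estimating the weight $cw$ has a relative cost of at most $50/\nu$, even when the mediators use nearly all the degrees of freedom. With $p$ and the parameters fixed and $S\to\infty$, the last condition in (b) is the proviso "$\alpha\ne0$ or $\beta\ne0$" of Boss et al. It holds automatically when $p\to\infty$, so no preliminary test is then needed.

### 3.2 Asymptotic Distribution of the Hard Constraint Estimator

From here on we consider sequences with
$$
\nu\to\infty,\qquad p/\nu\to\kappa\in[0,1),\qquad S/\nu\to\sigma_a^2\in(0,\infty),\qquad \nu v\to\tau^2\in[0,\infty). \tag{3}
$$
The limits depend on the parameters only through the summary $\eta=(\theta,\sigma_t^2,R^2,\lambda,\alpha^\top\beta)$. The limits of $\nu u$, $w$ and $\nu B_0$ are
$$
\bar u=\frac{\sigma_t^2}{\sigma_a^2},\qquad \bar w=\frac{\bar u}{\bar u+\tau^2},\qquad \bar B_0=\bar u(1-R^2)\Big\{R^2+\frac{\sigma_a^2\lambda+\kappa}{1-\kappa}\Big\}.
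$$
Let $c_\kappa=R^2+\kappa(1-R^2)$ for the NIE, and $c_\kappa=(1-\kappa)(1-R^2)$ for the NDE.

**Theorem 2.** *Assume (3), with $\eta$ fixed and $\delta=0$. Then*
$$
\sqrt\nu(\hat\psi^H-\psi)\to_dN\big(0,\ \bar B_0+\bar u\kappa^2(1-R^2)^2+\tau^2c_\kappa^2\big).
$$
*The limiting variances of $\hat\psi^U$ and $\hat\psi^A$ are $\bar B_0+c^2\bar u$ and $\bar B_0+c^2\bar u(1-\bar w)$. In particular, when $\tau=0$:*

*(i) For the NIE, the hard constraint estimator is less efficient than the unconstrained estimator if and only if $R^2<\kappa/(1+\kappa)$.*

*(ii) For both effects, the adjusted estimator is strictly more efficient than the hard constraint estimator whenever $\kappa>0$.*

*Proof.* See Appendix B.

The case $\kappa=\tau=0$ gives the NDE and NIE variances in Theorem 2 of Boss et al. For $\kappa>0$ and $\tau=0$, the hard constraint forfeits a fraction $\kappa^2$ of the attainable gain for the NDE. For the NIE it can forfeit more than the whole gain. The loss in (i) comes from overfitting, so it differs from the loss identified by Zhang et al. (2020), which vanishes at $\tau=0$.

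### 3.3 Optimality, with and without Congeniality

Fix a summary $\eta_0$ that the model attains for every $n$. Let $\Theta_n(\epsilon,d)$ contain all parameter values, including $\delta$, with $\|\eta-\eta_0\|\le\epsilon$ and $|\delta|\le ds$. With every quantity evaluated at $\eta_0$, put
$$
\mathcal B(d)=\bar B_0+c^2\bar u\,\{1-\bar w+\bar w\,r(d)\}.
$$

**Theorem 3.** *Assume (3) and fix $d\ge0$. Let $\psi$ be the NDE or the NIE.*

*(a) For every $\epsilon>0$,*
$$
\liminf_{n\to\infty}\ \inf_T\ \sup_{\Theta_n(\epsilon,d)}\nu\,E(T-\psi)^2\ \ge\ \mathcal B(d),
$$
*where $T$ ranges over all measurable functions of the internal data and $\hat\theta^E$.*

*(b) The adjusted estimator attains this bound:*
$$
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\Theta_n(\epsilon,d)}\nu\,E(\hat\psi^{A,d}-\psi)^2=\mathcal B(d).
$$

*Proof.* See Appendix B.

No regularity or unbiasedness is imposed in (a), so the bound applies to ridge, shrinkage and Bayes estimators. The estimator in (b) does not use $\eta_0$.

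The bound has two parts. The term $\bar B_0$ cannot be reduced by any precision in the external TE. The remainder is $c^2$ times the minimax risk for the TE itself. At $d=0$ the bound is the limit of $\nu B$. As $d\to\infty$ it tends to the unconstrained variance, so the unconstrained estimator is asymptotically minimax when nothing is known about the bias.

### 3.4 Non-normal Errors

Neither the gain nor the threshold depends on normality.

**Proposition 1.** *Assume (3), with $\eta$ fixed. In (1), let the errors be independent with mean zero and the stated covariances, and identically distributed over $i$. Suppose that $e_i$ and $\beta^\top\varepsilon_i$ have bounded fourth moments, that $(A,C,M)$ has full column rank almost surely, and that $E(\hat\psi^U-\psi)^2=O(1/\nu)$. Let $\hat\theta^E$ be independent with mean $\theta$ and variance $v$. Then*
$$
\hat\psi^A=\hat\psi^U-c\bar wD+o_p(\nu^{-1/2}),\qquad \hat\psi^H=\hat\psi^U-c_\kappa D+o_p(\nu^{-1/2}).
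$$
*Moreover, for every constant $k$,*
$$
E(\hat\psi^U-kD-\psi)^2-E(\hat\psi^U-\psi)^2=k^2s^2-2kcu .
$$

*Proof.* See Appendix B.

## 4. Numerical Illustration

The table evaluates Theorem 2 at $\kappa=1/2$ and $\lambda=\tau=0$. Each entry is a limiting variance divided by that of the unconstrained estimator. No simulation is involved.

| $R^2$ | NIE, hard | NIE, adjusted | NDE, hard | NDE, adjusted |
|---|---|---|---|---|
| 0 | 1.25 | 1.00 | 0.625 | 0.50 |
| 0.2 | 1.12 | 0.96 | 0.70 | 0.60 |
| 0.5 | 0.8125 | 0.75 | 0.8125 | 0.75 |
| 0.8 | 0.37 | 0.36 | 0.925 | 0.90 |

In the simulations of Boss et al. with $n=200$ and $p=50$, the threshold $\kappa/(1+\kappa)$ is about $0.205$. In one setting with $R^2=0.2$, they report that the unconstrained NIE estimator has a root mean squared error 0.3% *below* that of the hard constraint estimator. This near tie is what Theorem 2 predicts.

## 5. Discussion

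External information on the TE remains useful when mediators are numerous, provided that the discrepancy between the two studies is allocated by the adjusted partial $R^2$. This simple correction is minimax optimal, including the constant.

The results have limits. The lower bound uses the fact that $\Sigma$ is unrestricted, and structure such as sparsity or a known covariance may permit a smaller risk. Theorems 1 to 3 assume normal errors and fewer mediators than residual degrees of freedom. The bias bound $d$ must be supplied, and the normal approximation in Theorem 1 requires congeniality. We have not analyzed the empirical Bayes soft constraint estimator of Boss et al., although Theorem 3(a) applies to it.

## Appendix A: Distribution Theory and Closed Forms

Write $q=1-R^2$, $x=\hat\sigma_t^2/\sigma_t^2\sim\chi^2_\nu/\nu$ and $y=\hat\sigma_e^2/\sigma_e^2\sim\chi^2_m/m$. Let $\mathcal W$ be the residual cross-product matrix of $(M,Y)$ on $(A,C)$. We use the following standard facts (Muirhead, 1982).

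- The pair $(\hat\alpha,\hat\theta)$ is normal and independent of $\mathcal W$, with $\operatorname{Cov}(\hat\alpha)=\Sigma/S$ and $\operatorname{Cov}(\hat\alpha,\hat\theta)=\Sigma\beta/S$. Also $\hat\theta=\hat\beta_a+\hat\alpha^\top\hat\beta$.
- The statistics $W,\hat\beta,\mathrm{RSS}_e,\mathrm{RSS}_t$ are functions of $\mathcal W$. Given $W$, $\hat\beta\sim N(\beta,\sigma_e^2W^{-1})$. The sum $\mathrm{RSS}_e$ is independent of $\mathrm{RSS}_t-\mathrm{RSS}_e$.
- $W$ is Wishart$(\nu,\Sigma)$. For fixed $z$, $z^\top W^{-1}z$ is distributed as $z^\top\Sigma^{-1}z/\chi^2_{m+1}$.

**Lemma 1.** *We have $\hat\psi^U-\psi=c(\hat\theta-\theta)\pm(\zeta_1+\zeta_2)$, with the plus sign for the NIE, where:*

- *$\zeta_2\sim N(0,uqR^2)$ is a function of $(\hat\alpha,\hat\theta)$ and is independent of $(\hat\theta,\hat\theta^E)$;*
- *$\zeta_1=H^{1/2}Z_0$, where $Z_0\sim N(0,1)$ is independent of $(\hat\alpha,\hat\theta,W,\hat\theta^E)$;*
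- *$H=\sigma_e^2\hat\alpha^\top W^{-1}\hat\alpha$ is distributed as $uq\,\chi^2_p(S\lambda)/\chi^2_{m+1}$, with independent numerator and denominator and noncentrality $S\lambda$.*

*Hence $\zeta=\zeta_1+\zeta_2$ satisfies $E(\zeta\mid\hat\theta,\hat\theta^E)=0$ and $E\zeta^2=B_0$.*

*Proof.* Take $\zeta_1=\hat\alpha^\top(\hat\beta-\beta)$ and $\zeta_2=\beta^\top(\hat\alpha-\alpha)-R^2(\hat\theta-\theta)$. Both the variance of $\beta^\top\hat\alpha$ and its covariance with $\hat\theta$ equal $uR^2$, which gives the claim about $\zeta_2$. The other claims follow from the listed facts, with $EH=uq(S\lambda+p)/(m-1)$. ∎

**Lemma 2.** *We have $E(y-x)^2=(4R^2+2p/m)/\nu$. Both $y-x$ and $x-1$ have kurtosis at most 15.*

*Proof.* Scale so that $\sigma_t^2=1$. Then $\operatorname{Cov}(\mathrm{RSS}_e,\mathrm{RSS}_t)=\operatorname{Var}(\mathrm{RSS}_e)=2mq^2$, so $\operatorname{Cov}(x,y)=2q/\nu$. This gives the first claim.

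A chi-squared variable has excess kurtosis at most 12. By independence, $\mathrm{RSS}_t-\mathrm{RSS}_e$ has second and fourth cumulants $2(\nu-mq^2)$ and $48(\nu-mq^4)$. With $z=m(1-q^2)$,
$$
\nu-mq^4\le p+2z\le(p+z)^2=(\nu-mq^2)^2 ,
$$
so its excess kurtosis is also at most 12. This upper bound is preserved by linear combinations of independent variables, and $y-x$ is such a combination. ∎

**Reverse parametrization.** Model (1) can be written as a regression of $Y$ on $(A,C)$, followed by a regression of $M$ on $(A,Y,C)$. Let the latter have coefficient $\Lambda\in\mathbb R^{p\times2}$ on $(A,Y)$ and error covariance $\Psi$. The parameters of the two regressions vary independently. Put $G=\Lambda^\top\Psi^{-1}\Lambda$, and write $z^{\otimes2}=zz^\top$. Equate the exponents in the two forms of the joint density, with the mediators and covariates set to zero. This gives
$$
G+\sigma_t^{-2}(\theta,-1)^{\otimes2}=\lambda(1,0)^{\otimes2}+\sigma_e^{-2}(\beta_a,-1)^{\otimes2}. \tag{4}
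$$
Thus $\eta$ and $\vartheta=(\theta,\sigma_t^2,G)$ are smooth functions of each other, and
$$
\beta_a=\frac{\theta\sigma_t^{-2}-G_{12}}{\sigma_t^{-2}+G_{22}},\qquad \alpha^\top\beta=\frac{\theta G_{22}+G_{12}}{\sigma_t^{-2}+G_{22}},\qquad R^2=\frac{G_{22}}{\sigma_t^{-2}+G_{22}}. \tag{5}
$$
The hard constraint affects only the first regression. It leaves the maximum likelihood estimate of $G$ unchanged, replaces $\hat\theta$ by $\hat\theta-D$, and multiplies the estimate of $\sigma_t^2$ by $1+F$. Substitution in (5) proves (2).

## Appendix B: Proofs

### Proof of Theorem 1

**(a)** Lemma 1 gives the mean and variance of $\hat\psi^U$. The weight $\tilde c\hat w$ is a function of $\mathcal W$, hence independent of $D$, so $\hat\psi^A$ is unbiased.

The statistic $\bar\theta=\hat\theta-wD$ is independent of $D$ and has variance $u(1-w)$. The oracle estimator $\hat\psi^O=\hat\psi^U-cwD$ has error $c(\bar\theta-\theta)\pm\zeta$ and variance $B$. Put $\Delta=\tilde c\hat w-cw$, so that $\hat\psi^A=\hat\psi^O-\Delta D$. Then
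$$
\operatorname{Var}(\hat\psi^A)-B=s^2E\Delta^2-2E\{(\hat\psi^O-\psi)\Delta D\}. \tag{6}
$$

For the first term, note that $\hat w=wx/(wx+1-w)$ and $|\tilde c-c|\le q|y-x|/x$. Writing $\Delta=\hat w(\tilde c-c)+c(\hat w-w)$ gives
$$
|\Delta|\le w\max(1,1/x)\,\{q|y-x|+c(1-w)|x-1|\}.
$$
By Lemma 2, $uq^2E(y-x)^2\le4B_0/\nu$. Also $uc^2(1-w)^2E(x-1)^2\le2(B-B_0)/\nu$. For $\nu\ge50$,
$$
Ex^{-4}=\prod_{k=1}^4(1-2k/\nu)^{-1}\le1.532 .
$$
We have $s^2w^2\le u$ and $\{\sqrt{4B_0}+\sqrt{2(B-B_0)}\}^2\le6B$. Hölder's inequality and the kurtosis bound therefore give
$$
s^2E\Delta^2\le\sqrt{2.532}\cdot\sqrt{15}\cdot6B/\nu\le37B/\nu. \tag{7}
$$

For the second term, condition on $\mathcal W$. Only $\zeta_1$ contributes, and $E(\zeta_1D\mid\mathcal W)=\beta^\top\Sigma(\hat\beta-\beta)/S$. The second moment of this quantity is $u^2qR^2/(m-1)$. It is at most $s^2B/(\nu-1)$, because $B_0\ge uqR^2(\nu-1)/(m-1)$. By Cauchy–Schwarz, the absolute value of (6) is at most
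$$
37B/\nu+2B\sqrt{37/\{\nu(\nu-1)\}}\le50B/\nu .
$$

**(b)** We first show that $H-EH=o_p(B_0)$, arguing along subsequences. If $p+S\lambda\to\infty$, then $H/EH\to_p1$ by Lemma 1. If $p+S\lambda$ is bounded, then $m/\nu\to1$ and $\nu R^2\to\infty$, so $EH=o(uqR^2)$. The claim holds in both cases.

Hence $\zeta_1=(EH)^{1/2}Z_0+o_p(B_0^{1/2})$, and $\hat\psi^O-\psi$ is an exactly $N(0,B)$ variable plus $o_p(B^{1/2})$. By (7), so is $\hat\psi^A-\psi$.

It remains to treat $\hat B$. Let $\gamma=B_0/(uq)$, so that $\nu\gamma\ge p+S\lambda+\nu R^2\to\infty$. Lemma 2 gives
$$
u|\tilde R^2-R^2|=O_p\{uq(\gamma/\nu)^{1/2}\}=O_p\{B_0(\nu\gamma)^{-1/2}\}=o_p(B_0).
$$
So replacing $\tilde R^2$ by $R^2$ changes $\hat B$ by $o_p(B)$. The first term of $\hat B$ is $yH=EH+o_p(B_0)$. Finally, $\hat u/u$ and $(1-\hat w)/(1-w)$ tend to one in probability. Thus $\hat B/B\to_p1$. ∎

### Proof of Theorem 2

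We have $F=O_p(1/\nu)$ and $\hat R^2=1-(m/\nu)qy/x\to_pR^2+\kappa q$. By (2), $\hat\psi^H=\hat\psi^U-c_\kappa D+o_p(\nu^{-1/2})$. Similarly, $\hat\psi^A=\hat\psi^U-c\bar wD+o_p(\nu^{-1/2})$. For any constant $k$, Lemma 1 gives
$$
\hat\psi^U-kD-\psi=\pm(H^{1/2}Z_0+\zeta_2)+(c-k)(\hat\theta-\theta)+k(\hat\theta^E-\theta).
$$
The variables $Z_0,\zeta_2,\hat\theta,\hat\theta^E$ are independent and normal, and $\nu H$ converges in probability to $\lim\nu EH$. After scaling by $\sqrt\nu$, the limit is therefore normal with variance $\bar B_0+\bar u(c-k)^2+\tau^2k^2$.

Take $k=c_\kappa$, $k=0$ and $k=c\bar w$, and note that $|c-c_\kappa|=\kappa q$. Statement (i) is the comparison $\kappa q>R^2$, and (ii) follows from $q>0$. ∎

### Proof of Theorem 3

We prove the upper bound first. Together with (a), it gives the equality in (b).

**Upper bound.** Replace $\tilde c,\hat w,\hat s$ in $\hat\psi^{A,d}$ by $c,w,s$. The resulting oracle has error
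$$
\pm\zeta+c(\bar\theta-\theta+w\delta)+cws\{g_d(D/s)-\delta/s\}.
$$
The three terms are orthogonal, and $D/s\sim N(\delta/s,1)$. The oracle risk is therefore at most $B_0+c^2u\{1-w+wr(d)\}$.

The function $g_d$ is bounded by $d$. It is Lipschitz, because its derivative is a posterior variance. Along any sequence in $\Theta_n(\epsilon,d)$, the quantities $\tilde c-c$, $\hat w-w$ and $\hat s/s-1$ tend to zero in probability. So the difference between $\hat\psi^{A,d}$ and the oracle is $o_p(s)$. Divided by $s$, it is at most $|D|/s+d(1+\hat s/s)$, which has bounded fourth moments. The difference is thus $o(\nu^{-1/2})$ in $L^2$, uniformly over $\Theta_n(\epsilon,d)$. Continuity in $\eta$ completes the upper bound.

**Lower bound.** We reduce the problem by invariance, linearize $\psi$, and compute a Bayes risk. Reduction by a triangular group goes back to Giri et al. (1963). Efficiency for sums of latent variables was studied by Zhang (2005). Step 6 builds the least favorable prior needed here. We use two published results.

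*Hunt–Stein theorem* (Kiefer, 1957; Bondar and Milnes, 1981). Suppose a solvable Lie group acts smoothly on a Euclidean sample space and leaves a family of densities and a bounded real estimand invariant. Under squared error loss, for each estimator there is an invariant estimator whose maximum risk is no larger.

*Van Trees inequality* (Gill and Levit, 1995). Consider a smooth model with scalar parameter $h$ and Fisher information $I(h)$. Give $h$ an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. For a smooth target $\varphi(h)$, the Bayes risk is at least $\{E\varphi'(h)\}^2/\{EI(h)+I_0\}$.

Put $N=\nu+1$ and $a_n=N^{-1/3}$. Let $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$, a density with Fisher information $\pi^2$.

*Step 1: Reduction.* Subtract a known multiple of $A$ from $Y$, rescale $A$ and $Y$, and transform $\hat\theta^E$ accordingly. We may then assume that $\sigma_a=1$ and that $\eta_0$ corresponds to $\vartheta_0=(0,1,G_0)$. If $\kappa>0$, we may also assume that $G_0$ is positive definite. Indeed, all positive definite matrices are attainable once $p\ge2$, they occur arbitrarily close to $G_0$, and $\mathcal B(d)$ is continuous.

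Consider the group that adds linear functions of $C$ to $Y$ and $M$. When $\kappa>0$, also include the maps $M_i\mapsto gM_i$, with $g$ unit lower triangular. This group is solvable and preserves $\eta$ and $\delta$. So it suffices to consider invariant $T$, which we truncate to the bounded range of $\psi$.

An invariant $T$ depends on the internal data only through their projection onto the orthogonal complement of the columns of $C$. We identify that space with $\mathbb R^N$, and from now on $A,Y,M$ denote the projected data. When $\kappa>0$, $T$ depends on $M$ only through the Gram–Schmidt residuals
$$
\tilde M_j=P_jM_{\cdot j},\qquad j=1,\dots,p,
$$
where $P_j$ projects onto the orthogonal complement of the first $j-1$ columns of $M$. This holds because passing from $M$ to $\tilde M$ is a unit triangular transformation.

*Step 2: Linearization.* In the rest of the proof, $c$, $q$, $\lambda$ and $b=\beta_a$ denote values at $\eta_0$. By (5), near $\vartheta_0$ we have $\psi=\ell+O(\|\vartheta-\vartheta_0\|^2)$, where
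$$
\ell=\psi_0+c\theta\mp\{qb(\sigma_t^2-1)+\operatorname{tr}L(G-G_0)\},\qquad L=-q\begin{pmatrix}0&1/2\\1/2&b\end{pmatrix}.
$$
The minus sign applies to the NIE. Put $Q=I+G_0$. By (4), $Q=(1+\lambda)(1,0)^{\otimes2}+q^{-1}(b,-1)^{\otimes2}$. Multiplying out gives $2\operatorname{tr}\{(LQ)^2\}=q(1+\lambda)$ and $2\operatorname{tr}L^2=q^2(1+2b^2)$. Therefore
$$
J:=\frac{2\operatorname{tr}\{(LQ)^2\}}{1-\kappa}-2\operatorname{tr}L^2=\bar B_0-2q^2b^2. \tag{8}
$$

The prior below satisfies $|\delta|\le ds$ and $E\|\vartheta-\vartheta_0\|^4=O(a_n^4)=o(1/N)$. When $\vartheta$ lies in a small fixed ball around $\vartheta_0$, the parameter belongs to $\Theta_n(\epsilon,d)$. Outside that ball, $|T-\ell|$ is at most a constant times $\|\vartheta-\vartheta_0\|^2$, since $T$ is bounded. Hence, with the left side averaged over the prior,
$$
\{E(T-\ell)^2\}^{1/2}\le\Big\{\sup_{\Theta_n(\epsilon,d)}E(T-\psi)^2\Big\}^{1/2}+o(N^{-1/2}).
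$$
It suffices to show that $N$ times the Bayes risk for $\ell$ has lower limit at least $\mathcal B(d)$.

*Step 3: Prior for the total effect model.* Let $u_0=1/S$, $s_0^2=u_0+v$ and $w_0=u_0/s_0^2$. Draw $\xi\sim\Pi_d$, $\omega\sim N(0,a_n^2)$ and $h_1\sim f$ independently. Set
$$
\delta=s_0\xi,\qquad \theta=\omega+w_0\delta,\qquad \sigma_t^2=1+a_n(2+h_1).
$$
Since $\sigma_t^2>1$, we have $|\delta|\le ds$. The prior for $(\Lambda,\Psi)$ will be independent of these variables.

Write $\hat\theta=\theta'+\theta''$, with independent $\theta'\sim N(\theta,u_0)$ and $\theta''\sim N(0,(\sigma_t^2-1)/S)$. Revealing both summands can only lower the Bayes risk. Let $\mathcal D$ denote the reduced data of Step 1 together with these summands. Then
$$
\theta'-w_0(\theta'-\hat\theta^E)\sim N\{\omega,u_0(1-w_0)\},\qquad (\theta'-\hat\theta^E)/s_0\sim N(\xi,1),
$$
and these two statistics are independent. The law of $\theta''$ and the residuals of $Y$ on $A$ involves only $\sigma_t^2$. The conditional law of the mediators given $Y$ involves only $(\Lambda,\Psi)$.

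The likelihood and the prior both factor, so $\omega$, $\xi$, $\sigma_t^2$ and $G$ are independent given $\mathcal D$. The Bayes risk for $\ell$ is therefore
$$
c^2\Big[\Big\{a_n^{-2}+\frac1{u_0(1-w_0)}\Big\}^{-1}+u_0w_0r(d)\Big]+q^2b^2E\operatorname{Var}(\sigma_t^2\mid\mathcal D)+E\operatorname{Var}(\operatorname{tr}LG\mid\mathcal D).
$$
Multiplied by $N$, the first term tends to $c^2\{1-\bar w+\bar wr(d)\}$. The Fisher information for $\sigma_t^2$ is at most $\nu/2+a_n^{-2}/2$. The van Trees inequality then gives $\liminf NE\operatorname{Var}(\sigma_t^2\mid\mathcal D)\ge2$.

In view of (8), it remains to find a prior for $(\Lambda,\Psi)$ with
$$
E\|G-G_0\|^4=O(a_n^4),\qquad \liminf NE\operatorname{Var}(\operatorname{tr}LG\mid\mathcal D)\ge J. \tag{9}
$$
In both cases below, $h=a_nh_2$ for an independent $h_2\sim f$, and $X=N^{-1/2}(A,Y)$. Under the prior, $EX^\top X\to I$.

*Step 4: The case $\kappa=0$.* Since $\eta_0$ is attainable, we can choose $\Lambda_0$ with $\Lambda_0^\top\Lambda_0=G_0$. Set
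$$
\Lambda=\Lambda_0(I+2hL),\qquad \Psi^{-1}=I+2h\Lambda_0L\Lambda_0^\top .
$$
Then $G=(I+2hL)(G_0+2hG_0LG_0)(I+2hL)$, so the first part of (9) holds. Uniformly in $|h|\le a_n$, the derivative of $\operatorname{tr}LG$ is
$$
4\operatorname{tr}(L^2G_0)+2\operatorname{tr}\{(LG_0)^2\}+o(1)=J+o(1).
$$
The mean of $M$ contributes $4N\operatorname{tr}(L^2G_0)+o(N)$ to the Fisher information for $h$. Its covariance contributes $2N\operatorname{tr}\{(LG_0)^2\}+o(N)$. The total is $NJ+o(N)$, and the prior information is $o(N)$. The van Trees inequality gives (9), which is trivial if $J=0$.

*Step 5: A sequence model for $\kappa>0$.* Take $\Psi=I$, and write row $j$ of $\Lambda$ as $N^{-1/2}\mu_j^\top$. Then $G=N^{-1}\sum_j\mu_j\mu_j^\top$. Given $Y$, the columns $M_{\cdot j}$ are independent $N(X\mu_j,I)$. Put
$$
V_j=(X^\top P_jX)^{-1},\qquad Z_j=V_jX^\top\tilde M_j .
$$
The matrix $P_j$ is determined by $\tilde M_1,\dots,\tilde M_{j-1}$. Given these vectors, $Y$ and the parameters, we have $\tilde M_j\sim N(P_jX\mu_j,P_j)$ and $Z_j\sim N(\mu_j,V_j)$. The likelihood of the $\mu_j$ is thus proportional to
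$$
\prod_j\exp\{-\tfrac12(Z_j-\mu_j)^\top V_j^{-1}(Z_j-\mu_j)\}. \tag{10}
$$

Define the deterministic matrices
$$
K=\frac NpG_0,\qquad \bar V(t)=\frac{I+tK}{1-t},\qquad \bar V_j=\bar V\Big(\frac{j-1}N\Big),
$$
$$
\dot K_j=2\{(K+\bar V_j)L(K+\bar V_j)-KLK\}.
$$
Given $h$, draw the $\mu_j$ independently from $N(0,K_j)$, where $K_j=K+h\dot K_j$. For large $n$, the eigenvalues of all $K_j$ lie in a fixed compact subset of $(0,\infty)$. We have $E(G\mid h)=G_0+O(a_n)$, and the conditional fourth central moments of $G$ are $O(N^{-2})$. So the first part of (9) holds.

We claim that, for every fixed $k\ge1$,
$$
\max_{j\le p}E\|V_j-\bar V_j\|^k\to0. \tag{11}
$$
Let $\hat B_j$ be the $(j-1)\times2$ least squares coefficient matrix of the first $j-1$ mediators on $X$. Let $W_j$ be their residual cross-product matrix. The partitioned inverse formula gives
$$
V_j=(X^\top X)^{-1}+\hat B_j^\top W_j^{-1}\hat B_j .
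$$
Given $(X,h)$, row $i$ of $\hat B_j$ is $N\{0,K_i+(X^\top X)^{-1}\}$, and the rows are independent. The matrix $W_j$ is an independent Wishart$(N-2,I)$. Hence, for $z\in\mathbb R^2$, $z^\top\hat B_j^\top W_j^{-1}\hat B_jz$ is distributed as $\|\hat B_jz\|^2/\chi^2_{N-j}$, with independent numerator and denominator. Also
$$
(X^\top X)^{-1}=N\{(1,0)^{\otimes2}/S+(\hat\theta,-1)^{\otimes2}/\mathrm{RSS}_t\}\to I
$$
in every $L^k$.

Write $t=(j-1)/N$. Moment bounds for independent sums give $\|\hat B_jz\|^2/N-t\,z^\top(K+I)z\to0$ in $L^k$. Since $\kappa<1$, we also have $N/\chi^2_{N-j}-1/(1-t)\to0$ in $L^k$. Both limits are uniform in $j\le p$. As $I+t(K+I)/(1-t)=\bar V(t)$, (11) follows.

*Step 6: Posterior variance for $\kappa>0$.* Define
$$
\Xi=\sum_{j=1}^p\Xi_j,\qquad \Xi_j=Z_j^\top LZ_j-\operatorname{tr}LV_j-\mu_j^\top L\mu_j .
$$
Since $\Xi+N\operatorname{tr}LG$ is a function of $\mathcal D$,
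$$
N^2E\operatorname{Var}(\operatorname{tr}LG\mid\mathcal D)=E\Xi^2-E\{E(\Xi\mid\mathcal D)^2\}. \tag{12}
$$

Let $\mathcal F_j$ be generated by $h$, the data other than the mediators, and $\tilde M_1,\dots,\tilde M_j$. Given all the $\mu_j$, the $\Xi_j$ are martingale differences with conditional variances $4\mu_j^\top LV_jL\mu_j+2\operatorname{tr}\{(LV_j)^2\}$. Given $\mathcal F_{j-1}$, we have $\mu_j\sim N(0,K_j)$. So (11) yields
$$
\frac1NE\Xi^2=\int_0^{p/N}\big[4\operatorname{tr}\{L\bar V(t)LK\}+2\operatorname{tr}\{(L\bar V(t))^2\}\big]dt+o(1).
$$
Because $\bar V'=(\bar V+K)/(1-t)$, the integrand is the derivative of $2(1-t)\operatorname{tr}\{(L\bar V(t))^2\}$. Also $\bar V(0)=I$ and $\bar V(p/N)=Q/(1-p/N)$. Therefore $N^{-1}E\Xi^2\to J$.

It remains to show that the last term of (12) is $o(N)$. Put
$$
\Gamma_j=K_j+V_j,\qquad \Upsilon_j=\Gamma_j^{-1}(Z_jZ_j^\top-\Gamma_j)\Gamma_j^{-1}.
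$$
By (10), given $(\mathcal D,h)$, $\mu_j$ is normal with mean $K_j\Gamma_j^{-1}Z_j$ and covariance $K_j-K_j\Gamma_j^{-1}K_j$. Substitution gives
$$
E(\Xi_j\mid\mathcal D,h)=\operatorname{tr}\{(\Gamma_jL\Gamma_j-K_jLK_j)\Upsilon_j\}.
$$

The posterior density of $h$ is proportional to
$$
f(h/a_n)\prod_j|\Gamma_j|^{-1/2}\exp(-Z_j^\top\Gamma_j^{-1}Z_j/2),
$$
and it vanishes at $\pm a_n$. Its logarithmic derivative,
$$
a_n^{-1}(f'/f)(h_2)+\tfrac12\sum_j\operatorname{tr}(\dot K_j\Upsilon_j),
$$
therefore has posterior mean zero. Subtracting it gives
$$
E(\Xi\mid\mathcal D)=E\Big\{\sum_j\operatorname{tr}(\Phi_j\Upsilon_j)-a_n^{-1}(f'/f)(h_2)\ \Big|\ \mathcal D\Big\},\qquad \Phi_j=\Gamma_jL\Gamma_j-K_jLK_j-\tfrac12\dot K_j .
$$
By the choice of $\dot K_j$ and (11), $\max_jE\|\Phi_j\|^2\to0$.

The matrices $\Phi_j$ and $\Gamma_j$ are $\mathcal F_{j-1}$-measurable, and $Z_j\sim N(0,\Gamma_j)$ given $\mathcal F_{j-1}$. So the terms $\operatorname{tr}(\Phi_j\Upsilon_j)$ are martingale differences. Their conditional variances are $2\operatorname{tr}\{(\Phi_j\Gamma_j^{-1})^2\}$, which is at most a constant times $\|\Phi_j\|^2$ because $\Gamma_j\succeq K_j$. Jensen's inequality gives
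$$
E\{E(\Xi\mid\mathcal D)^2\}\le o(N)+2\pi^2a_n^{-2}=o(N).
$$
With (12), this proves (9) and completes the proof. ∎

### Proof of Proposition 1

Let $\mathcal E$ be the matrix with rows $\varepsilon_i^\top$. The sum $\mathrm{RSS}_e$ is a quadratic form in $e$, with a rank $m$ projection that is independent of $e$. The sum $\mathrm{RSS}_t$ is a quadratic form in $e+\mathcal E\beta$, with a fixed rank $\nu$ projection. Under bounded fourth moments their variances are $O(\nu)$, so $x$ and $y$ tend to one in probability. Since (2) is an algebraic identity and $D=O_p(\nu^{-1/2})$, both expansions follow as in Theorem 2.

Let $A_\perp$ be the residual of $A$ on $C$. Then $\hat\theta-\theta=A_\perp^\top(e+\mathcal E\beta)/S$. Also $\hat\beta_a-\beta_a=g^\top e$, where $g$ depends only on $(A,C,M)$ and satisfies $g^\top A_\perp=1$. Conditioning on $M$ gives
$$
E\{(\hat\beta_a-\beta_a)(\hat\theta-\theta)\}=\sigma_e^2/S=(1-R^2)u .
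$$
The two effect estimators sum to $\hat\theta$, so $E\{(\hat\psi^U-\psi)D\}=cu$ for both. Expanding the square gives the last identity. ∎
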